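# Limits to the Gumbel approximation for two-state Markov chain mixture detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood ratio statistic is considered for testing a known two-state Markov chain, with one absorbing state and a fixed observation window, against its mixture with a chain of unknown rate. The null distribution is known to be asymptotically Gumbel. The error of this approximation is shown to be of exact order $(\log n)^{-1/4}(\log\log n)^{-5/2}$, and no choice of centring and scaling constants improves that order. The ratio of the true tail probability at level $x$ to its Gumbel approximation is shown to be $1+\min(1,\log x/\log n)+o(1)$, uniformly in $x\ge1$. Gumbel p-values therefore have vanishing relative error precisely when $x=n^{o(1)}$. At higher levels they are too small, by a limiting factor of up to two.

**Keywords:** Markov chain, mixture model, rate of convergence, large deviations

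## 1. Introduction

A limit theorem for a test statistic is used to compute p-values. Its usefulness depends on how fast the limit is approached and on how far into the tail it remains accurate. Both questions are delicate for the log-likelihood ratio test (LRT) between one and two mixture components, since the part of the parameter space that matters grows with the sample size $n$.

Hartigan (1985) discovered that the LRT statistic can diverge under the null hypothesis. Building on Bickel and Chernoff (1993), Liu and Shao (2004) obtained a Gumbel limit for normal location mixtures, and Liu, Pasarica and Shao (2003) obtained one for gamma scale mixtures. Fitzpatrick and Stewart (2021) studied the Markov chain mixtures of Frydman (2005). For two states, one of them absorbing, their Theorem 2 gives a Gumbel limit with centring $\log\log n-\log4\pi$.

These are statements of weak convergence. Sharper approximations, such as the bound of Davies (1977) and the tube formula of Pilla and Loader (2005), concern the limiting Gaussian process on a compact set. We know of no earlier exact rate of convergence, or equivalent for the whole tail, for a mixture LRT statistic with an unbounded parameter space.

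We obtain both in the two-state model. The first result gives the leading error term in the Gumbel limit and shows that renormalising cannot remove it. The second shows that, whenever $x-\log\log n\to\infty$, the null probability of exceeding $x$ is asymptotic to
$$
\frac{\log n+\log\min(x,n)}{4\pi}\,e^{-x}.
$$
The Gumbel law supplies only the first logarithm. The discrepancy comes from samples in which some chains are absorbed almost immediately, which a Gaussian approximation does not describe.

Section 2 states the results. Section 3 bounds the contributions of different parts of the parameter space. Sections 4 and 5 prove the two theorems, without assuming the known Gumbel limit, and Section 6 concludes.

## 2. Formulation of the problem

### 2.1 The model and the main results

Fix $T\in(0,\infty)$. Each of $n$ independent chains starts in the non-absorbing state and is absorbed at time $Y_i$. We observe $X_i=\min(Y_i,T)$. Under the null hypothesis, denoted by $P_0$, the $Y_i$ are exponential with rate 1. With $\delta(t)=1\{t<T\}$, the density ratio for rate $\theta$ is
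$$
r_\theta(t)=\theta^{\delta(t)}e^{-(\theta-1)t}.
$$
The LRT statistic is
$$
\Lambda_n=\sup_{0\le p\le1,\ \theta>0}\ell(p,\theta),\qquad \ell=\sum_{i=1}^n l(X_i),\qquad l=\log(1+z),\qquad z=p(r_\theta-1).
$$
Write $L=\log n$, $\beta_n=\log L-\log4\pi$, $G(y)=\exp(-e^{-y})$ and
$$
\varepsilon_n=\frac{32}{\sqrt6\,\pi^{1/4}}\,(\log n)^{-1/4}(\log\log n)^{-5/2}.
$$

**Theorem 1.** *As $n\to\infty$ with $T$ fixed, uniformly in $y\in\mathbb R$,*
$$
P_0(\Lambda_n\le\beta_n+y)=G(y)+\varepsilon_ne^{-5y/4}G(y)+o(\varepsilon_n).\tag{1}
$$
*Moreover,*
$$
\liminf_{n\to\infty}\ \varepsilon_n^{-1}\inf_{\alpha>0,\ \beta\in\mathbb R}\ \sup_x\big|P_0(\Lambda_n\le x)-G(\alpha x-\beta)\big|>0.\tag{2}
$$

**Theorem 2.** *As $n\to\infty$ with $T$ fixed,*
$$
\sup_{x\ge1}\left|\frac{P_0(\Lambda_n>x)}{1-G(x-\beta_n)}-1-\frac{\log(x\wedge n)}{\log n}\right|\to0.
$$

### 2.2 Comparison with results for Gaussian processes

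Piterbarg (1981) and Azaïs, Bardet and Wschebor (2002) found the second-order term in the tail of the maximum of a smooth stationary Gaussian process on a fixed interval. Kratz and Rootzén (1997) gave polynomial error bounds on long intervals. Lemma 4 below is a version of Piterbarg's expansion for one particular covariance. We prove it directly because we need uniformity in the length of the interval.

Transferring that term to $\Lambda_n$ requires quantitative control of the parameters where the Gaussian approximation fails. Theorem 2 requires their contribution to first order. For this we use changes of measure, in the spirit of Siegmund and Yakir (2000), and the maximised likelihood measure of Shtarkov (1987), applied to the data together with their component labels.

### 2.3 Notation and standard tools

Throughout, $n$ is large. Positive constants $c,C$ may change between occurrences, and $\asymp$ means comparability up to such constants. Put $a=p\theta$, which measures the height of the perturbation $z$ near time zero. We admit the limiting value $\theta=0$. On $\{\Lambda_n>0\}$ there is then a maximiser $(\hat p,\hat\theta)$, chosen measurably, and we put $\hat a=\hat p\hat\theta$. Direct integration gives
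$$
E_0(r_\theta-1)(r_{\theta'}-1)=(\theta-1)(\theta'-1)\int_0^Te^{-(\theta+\theta'-1)t}\,dt.\tag{3}
$$

We use three standard results. In the first two, $S$ is a sum of independent, identically distributed centred terms, each of norm at most $\varrho$, and $S$ has identity covariance.

- In dimension one, $|P(S\le t)-\Phi(t)|\le C\varrho(1+|t|)^{-3}$ (Nagaev, 1965).
- In dimension two, the normal approximation to $P(S\in K)$ has error at most $C\varrho$ for every convex set $K$ (Bentkus, 2003).
- A uniform empirical distribution function $F_n$ can be coupled with a Brownian bridge $B$ so that $\sup_t|n(F_n(t)-t)-\sqrt nB(t)|\le C\log n+y$ outside an event of probability at most $Ce^{-cy}$, for each $y>0$ (Komlós, Major and Tusnády, 1975).

## 3. Contributions from different parts of the parameter space

### 3.1 Tall perturbations

**Lemma 1.** *There are $A_0$ and $C$, depending only on $T$, such that for $A\ge A_0$ and $x\ge1$,*
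$$
P_0(\Lambda_n>x,\ \hat a\ge A)\le\Big(1+\frac C{\log A}\Big)e^{-x}\Big\{\frac{\log(x\wedge n)}{2\pi}+C\Big\},\tag{4}
$$
$$
P_0(\Lambda_n>x,\ \min_iX_i\le n^{-2})\ge e^{-x}\Big\{\frac{\log(x\wedge n)}{2\pi}-C\log L\Big\}.\tag{5}
$$

*Proof.* For $1\le m\le n$ define
$$
b_m=(m/n)^m(1-m/n)^{n-m}(m/e)^m,\qquad \gamma_m=\binom nm\frac{b_m}{m!}.
$$
We have $\gamma_n\le1$, and for $m<n$ Stirling's formula gives
$$
\gamma_m=\frac{1+O\{1/m+1/(n-m)\}}{2\pi m\sqrt{1-m/n}}.
$$
Hence
$$
\sum_{m\le K}\gamma_m=\frac{\log K}{2\pi}+O(1),\qquad1\le K\le n.\tag{6}
$$

*Lower bound.* We may assume $x\ge3L$. For $m\le\min\{n,x/(3L)\}$ define $t_m$ by $t_m^m=b_me^{-x}$, so that $t_m<n^{-2}$. For a set $S$ of $m$ indices consider the event
$$
\sum_{i\in S}Y_i<t_m,\qquad Y_i>n^{-2}\ \text{ for all }i\notin S.
$$
These events are disjoint, and each has probability at least $e^{-2/n}t_m^m/m!$. On such an event, the choice $p=m/n$, $\theta=m/t_m$ gives $e^\ell>b_mt_m^{-m}=e^x$. Summing over $S$ and using (6) proves (5).

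*Identities at the maximiser.* Work on $\mathcal A=\{x<\Lambda_n\le2x,\ \hat a\ge A\}$ and drop the hats. Then $\theta\ge a\ge A$. Put
$$
k=np,\qquad U_i=\theta X_i,\qquad z_i=z(X_i),\qquad\delta_i=\delta(X_i),\qquad w_i=\frac{pr_\theta(X_i)}{1+z_i}.
$$
Optimality in $p$ gives $\sum(1+z_i)^{-1}\le n$, with equality unless $p=1$. In either case $\sum w_i=k$. The first- and second-order conditions in $\log\theta$ give
$$
\sum w_iU_i=\sum w_i\delta_i\le k,\qquad\sum w_i(1-w_i)(U_i-\delta_i)^2\le k.\tag{7}
$$
The censored observations have total weight $\sum w_i(1-\delta_i)\le ke^{-(\theta-1)T}$. Writing $\sum'$ for a sum over uncensored observations, we deduce that $\sum'w_i$ and $\sum'w_iU_i$ are both at least $k(1-C/a)$.

If $\delta_i=1$ and $U_i\le\frac12\log a$, then $1-w_i\le a^{-1/2}$. If $U_i>\frac12\log a$, then $U_i\le8(U_i-1)^2/\log a$. Thus (7) gives $\sum'w_i(1-w_i)U_i\le Ck/\log a$, and so
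$$
{\sum}'w_i^3U_i\ge k(1-C/\log a).\tag{8}
$$

Next let $\psi(z)=\log(1+z)-z/(1+z)\ge0$. Optimality in $p$ gives $\Lambda_n\ge\sum\psi(z_i)$. By (7), the uncensored observations with $U_i\le4$ have total weight at least $k/2$, so there are at least $k/2$ of them. Each has $\psi(z_i)\ge\log a-5$. Therefore
$$
k\le Cx/\log a.\tag{9}
$$

*Introducing labels.* Draw the data from $P_0$. On $\mathcal A$, draw the set $S$ of observations belonging to the second component, and the full times $Y$, from their conditional law given the data under the fitted mixture. The indicators $1\{i\in S\}$ are conditionally independent with means $w_i$. Define
$$
D_S=(\theta-1)\sum_{i\in S}\delta_iw_iX_i,\qquad F=\frac{D_S}{|S|}\,1\{1\le|S|\le x\}.
$$
Given the data and $i\in S$, the mean of $|S|$ is $k+1-w_i\le k/w_i$. Also $1\{m\le x\}/m\ge1/m-1/x$. Jensen's inequality, (8) and (9) now give
$$
E(F\mid X)\ge(1-1/\theta)\Big\{k^{-1}{\sum}'w_i^3U_i-k/x\Big\}\ge1-C/\log A\quad\text{on }\mathcal A.\tag{10}
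$$

With $m=|S|$ and $\tau=\sum_{i\in S}Y_i$, the joint density of $(S,Y)$ on $\mathcal A$ is
$$
e^{-\Lambda_n}p^m(1-p)^{n-m}\theta^me^{-\theta\tau}\prod_{i\notin S}e^{-Y_i}\ \le\ e^{-\Lambda_n}b_m\tau^{-m}\prod_{i\notin S}e^{-Y_i}.
$$
Lebesgue measure for $(Y_i)_{i\in S}$ is the product of $\tau^{m-1}d\tau/(m-1)!$ and the uniform probability law of the proportions $Y_i/\tau$.

Fix these proportions and the $Y_i$ with $i\notin S$. Then $\Lambda^+=\sup_{p,\,\theta\ge1}\ell$ is nonincreasing in $\tau$. At a point of $\mathcal A$ it equals $\Lambda_n$, and it touches from above the log-likelihood with the parameters frozen at their fitted values. Hence $-\tau\,\partial_\tau\Lambda^+=D_S$ at almost every such point. It follows that
$$
\int1_{\mathcal A}\,e^{-\Lambda_n}D_S\,\frac{d\tau}\tau\le\int_{\{\Lambda^+>x\}}\partial_\tau e^{-\Lambda^+}\,d\tau\le e^{-x}.
$$
Summing over $S$ gives $E(F;\mathcal A)\le e^{-x}\sum_{m\le x\wedge n}\gamma_m$. Combine this with (6) and (10), and sum over the levels $x,2x,4x,\dots$ to obtain (4). ∎

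### 3.2 Bounded perturbations

From now on $A\ge A_0$ is fixed, and constants may also depend on $A$.

**Definition (Patch).** A *patch of size $J\ge1$* is a family of probability laws $P_v$ with smooth log-density ratios $l_v$ relative to $P_0$, indexed by $v=(v_1,v_2)$ in a rectangle with sides $\asymp1$, such that for some function $H$,
$$
|\partial_v^\alpha l_v|\le H\le C\quad(1\le|\alpha|\le4),\qquad nE_vH^2\le CJ.
$$
Put $\ell(v)=\sum l_v(X_i)$ and $\mu(v)=E_v\ell(v)$. The patch is *regular with scale $b\ge1$* if also
$$
|l_v|\le Cb,\qquad\operatorname{Var}_v\ell(v)\asymp b^2J,\qquad|\partial_1\mu|\ge cbJ.
$$

We record two estimates for any patch and any point $v^0$ in it. First, suppose that functions $f_v$ satisfy $|\partial^\alpha f_v|\le CH$ for $\alpha\in\{0,1\}^2$. Then for each fixed $\lambda>0$,
$$
E_{v^0}\exp\Big\{\lambda J^{-1/2}\sup_v\Big|\sum_i\big(f_v(X_i)-E_{v^0}f_v\big)\Big|\Big\}\le C_\lambda.\tag{11}
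$$
To see this, bound the supremum by the absolute value at a corner, the integrals of $|\partial_1|$ and $|\partial_2|$ along two edges, and the integral of $|\partial_1\partial_2|$ over the rectangle. After division by $\sqrt J$, each centred sum appearing here has bounded terms and bounded variance. The inequalities of Hölder and Jensen give (11).

Second, $|E_vf-E_{v^0}f|\le C|v-v^0|E_v(H|f|)$ for any $f$. The score and information identities therefore give
$$
|E_{v^0}\nabla\ell(v)|\le CJ|v-v^0|,\qquad|E_{v^0}\nabla^2\ell(v)|\le CJ.\tag{12}
$$

Divide the patch into *cells* with sides $\asymp J^{-1/2}$. Let $v^0$ be the lower left corner of a cell and $\Omega$ the supremum of $|\ell(v)-\ell(v^0)|$ over that cell. By (11) and (12),
$$
E_{v^0}e^{\lambda\Omega}\le C_\lambda.\tag{13}
$$
The same holds for any subsample.

**Lemma 2.** *On a regular patch, with $\sigma=b\sqrt J$,*
$$
P_0\big(\sup_v\ell(v)>x\big)\le Ce^{-x}\big(1+\inf_v|x-\mu(v)|/\sigma\big)^{-2}.
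$$

*Proof.* We claim that for each cell and all real $y,t$,
$$
P_{v^0}\{y<\ell(v^0)\le y+1,\ \Omega\ge t\}\le CJ^{-1/2}e^{-2t_+}\big(1+|y-\mu(v^0)|/\sigma\big)^{-3}.\tag{14}
$$
Split the sample into two halves. If $\Omega\ge t$, one half has oscillation at least $t/2$. Condition on that half, and let $\sigma V$ be its centred log-likelihood at $v^0$. Nagaev's bound, applied to the other half, shows that the conditional probability of $y<\ell(v^0)\le y+1$ is at most
$$
CJ^{-1/2}(1+|V|)^3\big(1+|y-\mu(v^0)|/\sigma\big)^{-3}.
$$
Since $EV^6\le C$, the Cauchy–Schwarz inequality and (13) prove (14).

The $P_0$-probability that $\ell$ exceeds $x$ on the cell is at most $E_{v^0}\{e^{-\ell(v^0)};\ \ell(v^0)+\Omega>x\}$. Apply (14) with $y=x+j$ and $t=-j-1$, and sum over $j\in\mathbb Z$. This gives the bound
$$
Ce^{-x}J^{-1/2}\big(1+|x-\mu(v^0)|/\sigma\big)^{-3}.
$$
Along each of the $O(\sqrt J)$ rows of cells, $\mu(v^0)$ is monotone with steps of at least $c\sigma$. Summation completes the proof. ∎

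**Lemma 3.** *For $x\ge1$ we have $P_0(\sup_{\mathcal S}\ell>x)\le Ce^{-x}$ when $\mathcal S$ is any of the following sets:*

*(a) a strip $\{\theta'\le\theta\le e\theta',\ a\le A\}$ with $2A\le\theta'\le n$;*

*(b) $\{\theta\le2A\}$;*

*(c) $\{\theta\ge n,\ a\le A\}$.*

*For a suitable constant $C_1$, the bound improves to $Ce^{-x}/x$ on the part of a strip where $na^2/\theta\notin[x/C_1,C_1x]$.*

*Proof.* Consider first a family $z=\rho h_s$, with $0\le\rho\le\rho_0$ and $s$ in an interval of length $\asymp1$. Suppose that $E_0h_s=0$ and that, for some function $\bar h$,
$$
1+z\ge c,\qquad|\partial_s^jh_s|\le C\bar h\quad(0\le j\le4),\qquad\rho_0\bar h\le C,\qquad E_0h_s^2\asymp E_0\bar h^2.\tag{15}
$$
Use coordinates $v=(\log\rho,s)$. Unit intervals of $\log\rho$ give patches of size $J\asymp n\rho^2E_0\bar h^2$, with $H\asymp\rho\bar h$, as long as this size is at least 1. They are regular with $b=1$, because $\mu$, $\operatorname{Var}_v\ell(v)$ and $\partial_1\mu=nE_0\{z\log(1+z)\}$ are all $\asymp J$.

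The sizes $J$ form a geometric progression. Boundedly many have $J\asymp x$, and these contribute $O(e^{-x})$ by Lemma 2. The others contribute at most
$$
Ce^{-x}\sum_J\frac J{\max(J,x)^2}\le Ce^{-x}/x.
$$
The remaining small values of $\rho$, rescaled linearly, form one patch of size 1 with $P_0$ at a corner. By (13) it contributes $O(e^{-2x})$.

For (a), take $\rho=a$, $s=\log\theta$, $h_s=(r_\theta-1)/\theta$ and $\bar h(t)=e^{-\theta't/4}+1/\theta'$. Conditions (15) follow from (3) and $p\le\frac12$. Here $J\asymp na^2/\theta$, so the last assertion of the lemma also follows.

For (b), fix a small $\epsilon>0$ and take $s=\theta$ and $\bar h=1$. On each of $[1-\epsilon,1]$ and $[1,1+\epsilon]$ use $h_s=(r_\theta-1)/|\theta-1|$, extended smoothly to $\theta=1$, and enlarge the family to all $\rho\le\epsilon$. Elsewhere use $\rho=p$ and $h_s=r_\theta-1$. This covers everything except the corner $p\ge1-\epsilon$, $\theta\le\epsilon$.

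In that corner put $1-p=\rho s$ and $\theta=\rho(1-s)$, with $\rho\le2\epsilon$ and $0\le s\le1$. Then
$$
l(t)=\log\rho+F_1(\rho,s,t)\quad(t<T),\qquad l(T)=T+\rho F_2(\rho,s),
$$
where $F_1$ and $F_2$ are smooth up to $\rho=0$. An observation is uncensored with probability $\asymp\rho$. Unit intervals of $\log\rho$ with $\rho\ge1/n$ therefore give regular patches with
$$
H\asymp\delta+\rho,\qquad J\asymp n\rho,\qquad b\asymp\log(1/\rho).
$$
Indeed, $\operatorname{Var}_v\ell(v)\asymp b^2J$, and both $nT-\mu$ and $-\partial_1\mu=nE_v\{(T-l)\partial_1l\}$ are $\asymp bJ$. As $bJ$ grows geometrically, all but boundedly many of these patches have $|x-\mu|\ge cbJ$ throughout. Lemma 2 bounds their total contribution by $Ce^{-x}(1+\sum J^{-1})\le Ce^{-x}$.

On the remaining part $\rho\le C/n$ of the corner, $1+z\le C\delta/n+e^T(1-\delta)$. In case (c), $1+z(t)\le1+Ae^{-(n-1)t}$. Both envelopes have null expectation at most $1+C/n$, so Markov's inequality applies to their products over the sample. ∎

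## 4. The exact rate of convergence

### 4.1 Repeated crossings of the Gaussian process

For a standard Brownian motion $W$ define
$$
Z(t)=\sqrt{2\lambda}\int_0^\infty e^{-\lambda y}\,dW(y),\qquad\lambda=e^{2t}.\tag{16}
$$
This is a smooth stationary Gaussian process with covariance $\operatorname{sech}(t-t')$. Write $\bar\Phi=1-\Phi$. Rice's formula for the first upcrossing (Rychlik, 1987) states that
$$
Q_B(u):=P\big(\max_{[0,B]}Z>u\big)=\bar\Phi(u)+\frac{e^{-u^2/2}}{2\pi}\int_0^B\{1-\kappa_t(u)\}\,dt.\tag{17}
$$
Here $\kappa_t(u)$ is the probability that $Z$ exceeds $u$ somewhere in $[-t,0)$, when $Z(0)=u$ and $Z'(0)=\zeta$ is given the density $\zeta e^{-\zeta^2/2}$ on $(0,\infty)$. In particular,
$$
Q_B(u)\le(1+B)e^{-u^2/2},\qquad u>0.\tag{18}
$$

**Lemma 4.** *As $u\to\infty$, uniformly for $1\le t\le e^{0.3u^2}$,*
$$
\kappa_t(u)\sim\kappa(u):=\frac{128}{\sqrt{6\pi}}\,u^{-5}e^{-u^2/8}.
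$$

*Proof.* Comparing covariances gives the familiar power series representation $Z(s)=\operatorname{sech}s\sum_{j\ge0}g_j\tanh^js$ in law, with independent standard normal $g_j$. Here $Z(0)=g_0$ and $Z'(0)=g_1$. Put $q=\tanh s$ and change the signs of $g_3,g_5,\dots$. The inequality $Z(-s)>u$ becomes
$$
\sum_{j\ge2}g_jq^{j-2}>\frac\zeta q+u\,\frac{(1-q^2)^{-1/2}-1}{q^2}=:\frac\zeta q+\frac u2+u\,\omega(q).\tag{19}
$$
Note that $\omega(q)\ge\frac38q^2$, with asymptotic equality as $q\to0$.

Multiplying (19) by $\operatorname{sech}s$ shows that a copy of $Z$ must exceed $u/(1+\operatorname{sech}s)$. This level is at least $0.53u$ when $q\ge\frac12$, and at least $0.99u$ when $s\ge6$. By (18), the range $q\ge\frac12$ contributes at most $Ce^{-0.14u^2}+Cte^{-0.49u^2}=o(\kappa(u))$.

For $q\le\frac12$, put $q=v/u$, $\zeta=\eta/u^2$ and $\Gamma(q)=\sum_{j\ge3}g_jq^{j-3}$. Integrating out $g_2$, the probability that (19) holds somewhere in this range is
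$$
u^{-4}\int_0^\infty\eta\,e^{-\eta^2/(2u^4)}\,E\,\bar\Phi(u/2+I_u/u)\,d\eta,
$$
where, almost surely,
$$
I_u=\inf_{0<v\le u/2}\{u^2\omega(v/u)+\eta/v-v\Gamma(v/u)\}\ \longrightarrow\ I=\inf_{v>0}\{\tfrac38v^2+\eta/v-g_3v\}.
$$
Thus $\bar\Phi(u/2+I_u/u)/\bar\Phi(u/2)\to e^{-I/2}$.

To dominate this ratio, let $M=\sup_{0\le q\le1/2}|\Gamma(q)|$. Splitting $\frac38=\frac1{40}+\frac7{20}$ gives $I_u\ge c\eta^{2/3}-\frac57M^2$. By log-concavity of $\bar\Phi$, the ratio is at most $\exp(-c\eta^{2/3}+0.37M^2)$ for large $u$. Since $\operatorname{Var}\Gamma(q)\le\frac43$ and $0.37<\frac38$, Gaussian concentration gives $Ee^{0.37M^2}<\infty$. Hence
$$
\kappa_t(u)\sim u^{-4}\,\bar\Phi(u/2)\int_0^\infty\eta\,Ee^{-I/2}\,d\eta.
$$

Make the bijective substitution $\eta=16\alpha^3\beta$, $g_3=\alpha(3-\beta)$, with $\alpha,\beta>0$. The infimum is attained at $v=4\alpha$ and equals $\alpha^2(8\beta-6)$. The Jacobian is $16\alpha^3(2\beta+3)$. The integral becomes
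$$
\frac{256}{\sqrt{2\pi}}\iint\alpha^6\beta(2\beta+3)e^{-\alpha^2(\beta^2+2\beta+3)/2}\,d\alpha\,d\beta
=1920\int_0^\infty\frac{\beta(2\beta+3)\,d\beta}{(\beta^2+2\beta+3)^{7/2}}=\frac{64}{\sqrt3},
$$
where the last step uses $\beta+1=\sqrt2\tan\varphi$. Mills' ratio completes the proof. ∎

### 4.2 Proof of Theorem 1

Put $x=\beta_n+y$ and $u=\sqrt{2x}$. It suffices to prove (1) for $-\log\log L\le y\le\frac13\log L$. At these endpoints $G$ is within $L^{-1/3}$ of 0 or 1, and monotonicity handles the remaining values. In this range $e^{-x}\le C(\log L)/L$.

*Restricting the rate.* Let $\Lambda^*$ be the supremum of $\ell$ over all $p$ and over $\lambda=\theta-1\in[L^{20},nL^{-20}]$. The omitted parameters are covered by (4), by parts (b) and (c) of Lemma 3, and by $O(\log L)$ strips. Therefore
$$
P_0(\Lambda^*\le x<\Lambda_n)\le Ce^{-x}\log L=o(\varepsilon_n).\tag{20}
$$

*Gaussian approximation.* Let $N(t)=\#\{i:Y_i\le t\}-n(1-e^{-t})$. Apply the Komlós–Major–Tusnády coupling, writing the bridge as $W(s)-sW(1)$. Outside an event of probability $O(1/n)$, the coupling error is at most $L^2$, $|W(t)|\le L(1+t)$ for all $t$, and
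$$
|W(t)-W(t')|\le L(|t-t'|^{1/2}+1/n)\quad\text{on }[0,T+1].
$$
The last bound follows from a union bound on a grid of mesh $n^{-2}$. Consequently, for $t\le T$,
$$
|N(t)-\sqrt nW(t)|\le C(L^2+L\sqrt n\,t),\qquad|N(t)|\le C(L^2+L\sqrt{nt}).
$$

Write $Z=Z(\frac12\log\lambda)$ and $V=n\theta^2/(2\lambda)$. Integrate $r_\theta$ and $r_\theta^2$ by parts against $dN$. Terms containing $e^{-\lambda T}$ are negligible, and uniformly in $\lambda$ we obtain $|Z|\le CL$ and
$$
\sum\{r_\theta(X_i)-1\}=\sqrt V\{Z+O(L^{-8})\},\qquad\sum\{r_\theta(X_i)-1\}^2=V\{1+O(L^{-8})\}.
$$
With $w=p\sqrt V$ we have $|z|\le2wL^{-10}$. For any fixed $C'$ and $w\le C'L$, Taylor's formula gives
$$
\ell=wZ-w^2/2+O(L^{-6}).
$$
For large $C'$ this is negative at $w=C'L$, and by concavity in $p$ the log-likelihood stays negative beyond that point. Hence
$$
\Lambda^*=\tfrac12(\max Z)_+^2+O(L^{-6}),\tag{21}
$$
where the maximum is over an interval of length $D=L/2-20\log L$.

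*Independent blocks.* Divide that interval into $K=\lfloor\sqrt L\rfloor$ equal pieces. Trim a length $g=(\log L)^2$ from both ends of each piece, leaving blocks of length $B=D/K-2g$. By (18), the trimmed parts contain an exceedance of $u$ with probability $O(L^{-0.4})$.

On the block inside a piece $[t_1,t_2]$, restrict the integral (16) to $[e^{-2t_2},e^{-2t_1}]$. The restricted processes are independent. The discarded part and its derivative have standard deviation $O(e^{-g})$. Its supremum over all blocks therefore has mean $O(Le^{-g})$, and exceeds $L^{-6}$ with probability at most $L^{-6}$. So, up to an error $O(L^{-0.4})$, the probability $P(\max Z\le u)$ lies between the two values $\{1-Q_B(u\pm2L^{-6})\}^K$.

We have $B\le e^{0.3u^2}$ and $KQ_B^2=O(L^{-0.4})$. Equation (17) and Lemma 4 thus yield
$$
P(\max Z\le u)=\exp\big[-e^{-y}\{1-(1+o(1))\kappa(u)\}\big]+O(L^{-0.4}).
$$
Moreover,
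$$
e^{-y}\kappa(u)=\varepsilon_ne^{-5y/4}(\log L/x)^{5/2},
$$
which tends to zero uniformly. The last factor is bounded and tends to 1 for bounded $y$, while $e^{-5y/4}G(y)\to0$ as $|y|\to\infty$. Together with (20) and (21), this proves (1).

Finally, (1) gives, for $y=-1,0,1$,
$$
-\log\{-\log P_0(\Lambda_n\le\beta_n+y)\}=y+\varepsilon_ne^{-y/4}+o(\varepsilon_n).
$$
The second difference of these three values is asymptotic to $(e^{1/4}+e^{-1/4}-2)\varepsilon_n$. For every Gumbel distribution function the corresponding second difference is zero. Since $-\log(-\log\cdot)$ is Lipschitz on compact subsets of $(0,1)$, (2) follows. ∎

## 5. Exact asymptotics for the upper tail

It suffices to prove Theorem 2 along sequences $x=x_n$ for which $x-\beta_n$ is either bounded above or tends to infinity. Theorem 1 covers the first case. We therefore assume $Le^{-x}\to0$, and must show that
$$
e^xP_0(\Lambda_n>x)=\frac{\log_+(n/x)}{4\pi}+\frac{\log(x\wedge n)}{2\pi}+o(L).\tag{22}
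$$
Lemma 1 accounts for the second term. The first comes from
$$
\mathcal R=\{L^{20}\le\theta\le nL^{-20}/x,\quad x/C_1\le na^2/\theta\le C_1x\}.
$$
The conditions $a\le A$ and $na^2/\theta\ge x/C_1$ force $\theta\le Cn/x$. Thus Lemma 3 gives
$$
P_0\{\Lambda_n>x,\ \hat a<A,\ (\hat p,\hat\theta)\notin\mathcal R\}\le Ce^{-x}(\log L+L/x)=o(Le^{-x}).\tag{23}
$$

If $\mathcal R$ is empty, then $\log_+(n/x)=O(\log L)$, and (22) follows from Lemma 1 and (23) on letting $A\to\infty$. Assume henceforth that it is not empty, so that $x\le n$. In the coordinates $v=(\log a,\log\theta)$, the set $\mathcal R$ is covered by $O(L)$ patches of size $\asymp x$. On these patches and their unit neighbourhoods, $H\le Ca\le CL^{-10}$.

### 5.1 Upcrossings along a curve

We have $\mu=nE_0\{(1+z)\log(1+z)-z\}$. The integrand differs from $z^2/2$ by $O(H^3)$, as do their derivatives in $v$. By (3),
$$
\mu(v)=\tfrac n4e^{2v_1-v_2}\{1+o(1)\},
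$$
where the first three derivatives of the $o(1)$ term also tend to zero uniformly. The equation $\mu=x$ thus defines a curve $v_1=v_1(s)$, $v_2=s$, with three bounded derivatives and $v_1'=\frac12+o(1)$.

Write $P_s$, $z_s$, $l_s$ and $\xi(s)$ for the law, perturbation, log-density ratio and log-likelihood along this curve. Dots denote derivatives in $s$. With $U=(\theta-1)t$,
$$
l_s=ae^{-U},\qquad\dot l_s=a(\tfrac12-U)e^{-U},
$$
up to errors $o(a/\sqrt\theta)$ in $L^2(P_0)$. Since $na^2/\theta\sim4x$, under $P_s$ we have
$$
E\xi=x,\qquad\operatorname{Var}\xi\sim2x,\qquad E\dot\xi=0,\qquad\operatorname{Cov}(\xi,\dot\xi)=o(x),\qquad-E\ddot\xi=\operatorname{Var}\dot\xi\sim x/2.
$$
The comparison of expectations preceding (12) also gives
$$
E_s\ddot\xi(s')=-x/2+o(x)+O(x|s-s'|),\qquad|s-s'|\le1.\tag{24}
$$

Fix $\eta\in(0,1)$. Take a grid $s_0<s_1<\cdots$ of spacing $\eta\sqrt{2/x}$ across the range of $\log\theta$ in $\mathcal R$. Put $\xi_j=\xi(s_j)$ and $\Delta_j=\xi_j-\xi_{j-1}$. Under $P_{s_j}$, the increment $\Delta_j$ has mean $\eta^2/2+o(1)$, variance $\eta^2+o(1)$ and correlation $o(1)$ with $\xi_j$. For $x'=x+O(1)$, a change of measure gives
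$$
P_0(\xi_{j-1}\le x'<\xi_j)=e^{-x'}\int_0^\infty e^{-y}\,P_{s_j}\{0<\xi_j-x'\le\min(y,\Delta_j)\}\,dy.
$$
The event on the right is convex in $(\xi_j,\Delta_j)$, and the standardised summands are $O(a/\sqrt x)$. By Bentkus's bound, we may replace this pair by a normal pair with error $o(x^{-1/2})$. For a normal variable $N$ with mean $\eta^2/2$ and variance $\eta^2$, we have $E(1-e^{-N})_+=2\Phi(\eta/2)-1$. Hence, uniformly in $j$,
$$
P_0(\xi_{j-1}\le x'<\xi_j)=\frac{e^{-x'}}{\sqrt{4\pi x}}\{2\Phi(\eta/2)-1+o(1)\}.
$$
Summing over the grid gives
$$
\sum_jP_0(\xi_{j-1}\le x'<\xi_j)=e^{-x'}\{\nu(\eta)\log(n/x)+o(L)\},\qquad\nu(\eta)=\frac{2\Phi(\eta/2)-1}{\eta\sqrt{8\pi}}.\tag{25}
$$
Note that $\nu(\eta)\to1/(4\pi)$ as $\eta\to0$.

### 5.2 The upper bound

Let $\Psi(v)=\sum\psi(z_v(X_i))$, with $\psi$ as in the proof of Lemma 1. Then $E_v\Psi(v)=\mu(v)$. For a cell with corner $v^0$, let $\mathcal E$ be the event that

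- $|\nabla^2\ell|\le C_2x$ on the unit neighbourhood of $v^0$, and
- $|\Psi-\mu|\le\sqrt x/L$ on the cell.

For large $C_2$ we have $P_{v^0}(\mathcal E^c)\le Cx^{-4}$. For the first condition this follows from (11) and (12). For the second, note that $\psi(z_v)$ and its derivatives are $O(aH)$. Thus $|E_{v^0}\Psi(v)-\mu(v)|\le Ca\sqrt x$ on the cell. By (11), the fluctuation of $\Psi$ is at most $Ca\sqrt x\log x=O(\sqrt xL^{-9})$ with the required probability.

By (13),
$$
P_0\big(\sup_{\text{cell}}\ell>x,\ \mathcal E^c\big)\le e^{-x}E_{v^0}(e^\Omega;\mathcal E^c)\le Ce^{-x}x^{-2}.
$$
There are $O(Lx)$ cells, so these events have total probability $o(Le^{-x})$. By Lemma 3, the same is true of the event $\sup_{\mathcal R}\ell>x+x^{1/4}$.

Outside these events, suppose that $\Lambda_n>x$ and that the maximiser $\hat v$ lies in $\mathcal R$. Then $\nabla\ell(\hat v)=0$, so $\Lambda_n=\Psi(\hat v)$ and $\mu(\hat v)=x+o(\sqrt x)$. Since $\partial_1\mu\asymp x$, the point $\hat v$ lies within $C\eta/\sqrt x$ of a grid point on the curve. Taylor's formula gives
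$$
\max_j\xi_j>x':=x-C\eta^2,
$$
with $C$ independent of $\eta$. This has probability at most $P_0(\xi_0>x')\le e^{-x'}$ plus the sum (25).

Add (4) and (23), and let $n\to\infty$, then $\eta\to0$, then $A\to\infty$. This proves the upper bound in (22).

### 5.3 The lower bound

We show that, up to $o(Le^{-x})$, the sum (25) with $x'=x$ counts only first exceedances. Suppose that $\xi_{j-1}\le x<\xi_j$ and that $\xi_i>x$ for some $i<j-1$. There are three cases.

*Close pairs.* If $s_j-s_i\le c_0$, then $\xi$ is not concave on $[s_j-c_0,s_j]$. For a small fixed $c_0$, (11) and (24) bound the $P_{s_j}$-probability of this by $Ce^{-c\sqrt x}$. After changing measure, the total contribution is at most $CL\sqrt x\,e^{-x-c\sqrt x}$.

*Intermediate pairs.* By (3),
$$
nE_0z_{s_i}z_{s_j}=(2+o(1))\,x\operatorname{sech}\{(s_j-s_i)/2\}.\tag{26}
$$
If $c_0<s_j-s_i\le x$, it follows that
$$
P_0(\xi_i>x,\ \xi_j>x)\le e^{-x}E_0e^{(\xi_i+\xi_j)/2}\le\exp\{-x-cnE_0(z_{s_i}-z_{s_j})^2\}\le e^{-x-cx}.
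$$
There are $O(Lx^2)$ such pairs.

*Distant pairs.* If $s_j-s_i>x$, then necessarily $x\le L$, and (26) gives $E_0e^{\xi_i+\xi_j}\le C$. Consider the law for one observation whose density ratio is proportional to $(1+z_{s_i})(1+z_{s_j})$. This ratio is uniformly $1+o(1)$, so under that law $(\xi_i,\xi_j)$ has variances $\sim2x$ and correlation $o(1)$. By Bentkus's bound, every unit square has probability at most $C/x+CL^{-10}/\sqrt x\le C/x$. Changing measure and summing over unit squares gives
$$
P_0(\xi_i>x,\ \xi_j>x)\le Ce^{-2x}/x.
$$
The $O(L^2x)$ distant pairs therefore contribute $O(L^2e^{-2x})$.

All three contributions are $o(Le^{-x})$. Another change of measure gives
$$
P_0(\xi_j>x,\ \min_iX_i\le n^{-2})\le2e^{-x}/n,
$$
which is negligible after summation over the $O(L\sqrt n)$ grid points. Letting $\eta\to0$ in (25), we conclude that
$$
P_0(\Lambda_n>x,\ \min_iX_i>n^{-2})\ge e^{-x}\Big\{\frac{\log_+(n/x)}{4\pi}-o(L)\Big\}.\tag{27}
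$$
This event is disjoint from the one in (5). Adding the two bounds completes the proof of (22), and hence of Theorem 2. ∎

## 6. Concluding remarks

The two errors of the Gumbel approximation have opposite signs. Near the centre of the distribution it counts nearby crossings of a level as separate events, and so overstates the p-value by a term of order $\varepsilon_n$. This term dominates the neglected ones only for extremely large $n$. Theorem 1 should therefore be read as a limit on attainable accuracy, and we do not propose it as a numerical correction.

In the far tail the approximation understates the p-value. Doubling the Gumbel p-value gives an upper bound for the true one, up to a factor $1+o(1)$ that is uniform in the level, and no smaller constant does so. The proof also identifies the samples responsible. For $x=n^\alpha$ with $0<\alpha\le1$, (5), (22) and (27) give
$$
P_0\big(\min_iX_i\le n^{-2}\ \big|\ \Lambda_n>x\big)\to\frac{2\alpha}{1+\alpha}.
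$$

Both theorems concern two states, a simple null hypothesis, a fixed window and exactly recorded absorption times. We have not determined the corresponding error terms for larger state spaces or for an estimated null rate.
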